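# On the near-optimality of information gain for classification tasks of unknown difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract**

When many classification tasks share a limited pool of noisy predictors, a common heuristic sends each predictor to the task where its label has the largest expected information gain. For equally difficult tasks, this rule is known to coincide with uncertainty sampling and to beat uniform allocation. We study tasks whose difficulties vary and are unknown, and compare the rule with the best possible policy. We prove that greedy information gain, given a constant factor more resources, makes at most 1+η times as many errors as any adaptive policy, including one that is told every difficulty in advance. The factor does not depend on the number of tasks, the budget, the distribution of difficulties, the order of arrival or the number of labels per predictor. No such guarantee holds for uncertainty sampling or uniform allocation. For predictors of equal accuracy, the distribution of difficulties need not be known: with a flat prior, the same guarantee holds on every individual instance.

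*Keywords:* classification, Naïve Bayes, crowdsourcing, information gain, thresholding bandits

## 1. Introduction

A crowdsourcing platform with thousands of images to label must keep deciding which image to show next. Some images are settled by three answers, some need thirty, and some are too ambiguous to be worth the expense. The platform can only tell them apart by spending its budget. The same problem arises when scans are shared among radiologists, or samples from a language model among questions.

Manino, Tran-Thanh and Jennings [13] analyse three popular policies for this problem: uniform allocation (`UNI`), uncertainty sampling (`US`) and information gain maximisation (`IG`). For equally difficult tasks, they prove that `US` and `IG` make the same choices and at least double the error exponent of `UNI`. Their adaptive bounds let the number of tasks tend to infinity. They also exclude *collisions*, in which the arriving predictor has already labelled the preferred task. The authors leave tasks of varying difficulty as an open direction.

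Greedy information gain is a standard principle of experimental design [12], but its general theory does not apply in this case. The guarantees of Golovin and Krause [6] require diminishing returns, whereas here a surprising label can make the next one more valuable. Those of Chen et al. [2] require observations that are independent given the target, which an unknown difficulty destroys. Moreover, collecting a constant fraction of the available information says little about an error rate that may be exponentially small.

Work on varying difficulty has therefore designed other policies. Chen, Lin and Zhou [1] show that the myopic knowledge gradient can be inconsistent, and give a consistent optimistic variant. Hu and Frazier [7] derive an index policy from a Lagrangian bound. Khetan and Oh [8] obtain order-optimal budgets with unknown predictor accuracies, in terms of the mean inverse squared margin of the tasks. This mean is infinite for every Beta prior on the probability of a positive label.

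The closest results concern thresholding bandits, where all predictors are identical and there are no collisions. Tao et al. [17] design an index whose expected number of errors is within a constant factor of the optimum for a constant fraction of the budget. Ouhamma et al. [14] design one whose exponent is within a factor of four of a non-adaptive oracle.

In this paper we show that unmodified information gain is near-optimal, and in a stronger sense. Let $W$ be the sum of $(2p_j-1)^2$ over all labels, where $p_j$ is the accuracy of the predictor supplying the label. Our main result, Theorem 7, states that

$$W\ge CK\eta^{-5}\,W'\quad\Longrightarrow\quad \mathrm{err}_{\mathtt{IG}}(W)\le(1+\eta)\,\mathrm{err}^*(W').$$

Here $\mathrm{err}^*$ is the error of the best adaptive policy that knows all the difficulties. The constant $C$ is absolute, and $K$ depends only on how close a label can come to being noiseless. The result holds for every distribution of difficulties and every finite number of tasks, with unequal predictors arriving in any order and with collisions.

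We complement it in three ways. First, the equivalence in [13] breaks down: `US` can be worse than `UNI` by an arbitrary factor (Theorem 3). Second, `UNI` can be polynomially less efficient than `IG`, and an overhead of order $1/\eta$ is unavoidable for every policy (Corollary 8 and Theorem 9). Third, for identical predictors, `IG` with a flat prior satisfies the guarantee on every instance (Theorem 12). For binary labels, this reduces the constant error factor of [17] to $1+\eta$. Our constant $C$ is large, and we do not improve the exponent in [14].

Section 2 introduces the model. Section 3 treats a known distribution of difficulties, and Section 4 an unknown one. Section 5 concludes.

## 2. Preliminaries

We use the generalised Dawid-Skene model of [8]. There are $M$ tasks. Task $i$ has a uniformly distributed class $y_i\in\{\pm1\}$ and a hidden *clarity* $d_i\in[0,1]$ with an arbitrary law $G_i$. All these variables are independent, and we write $\theta_i=y_id_i$. Predictor $j$ has a known *skill* $a_j=2p_j-1\in(0,1]$. Given $\boldsymbol\theta$, the labels $x_{ij}\in\{\pm1\}$ are independent, with

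$$\mathbb P(x_{ij}=y_i\mid\boldsymbol\theta)=\tfrac12(1+a_jd_i).$$

The known-accuracy model of [13] is the case $d_i\equiv1$.

A *crowd* is an arbitrary fixed sequence of $B$ arrivals in which each predictor appears $Q\le M$ times. On each arrival, the policy assigns the predictor a task that it has not yet labelled. A label of skill $a$ has *power* $a^2$, so the crowd has power $W=Q\sum_ja_j^2$. We write $R=B/M$. The error of a policy is $\mathrm{err}=\frac1M\sum_i\mathbb P(\hat y_i\ne y_i)$.

Logarithms are natural. Besides Hoeffding's lemma, we use the following standard facts [11]:

- $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, where the first inequality is Pinsker's.
- $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Bretagnolle-Huber).
- A non-negative supermartingale started at $Y_0$ ever reaches $z$ with probability at most $Y_0/z$ (Ville).

### 2.1. Aggregation method

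When assignments depend only on past labels, the posterior factorises over the tasks. The likelihood of $\theta_i$ is proportional to $\prod_j(1+a_jx_{ij}\theta_i)$, with the product taken over the labels of task $i$. We predict the more probable class.

For a given task, let $u\le\frac12$ be the posterior probability that this prediction is wrong, and let $H\le\log2$ be the posterior entropy of the class. As the minimum of two martingales, $u$ is a supermartingale. Let $m$ and $\bar\theta$ be the posterior means of $d$ and $\theta$. Let $m^\pm$ be the posterior mean of $d$ given $y=\pm1$.

### 2.2. Collection policies

The `UNI` policy gives every task $R$ labels. The `US` policy chooses an available task with the largest $u$. When a predictor of skill $a$ arrives, the `IG` policy chooses an available task with the largest *gain* $I(a)$. This is the posterior mutual information between the class and the new label, or equivalently the expected decrease in $H$. Ties may be broken arbitrarily.

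A *clairvoyant* policy is any adaptive policy, with any prediction rule, that is told $\boldsymbol d$ and the whole arrival sequence. We write $\mathrm{err}^*$ for the least error of such a policy. On the crowd it uses, we assume that $a_jd_i\le\rho$ for some $\rho\in(0,1)$, and we set

$$K=\frac1\rho\log\frac{1+\rho}{1-\rho}.$$

For example, $K<5$ if no label is more than 99% reliable.

## 3. Known distribution of difficulties

In this section the policies know the laws $G_i$, but not the clarities $d_i$.

### 3.1. Modelling a task as a controlled random walk

The gain depends on the arriving predictor, so the skills that a task receives under `IG` are not independent draws. We therefore analyse a task against an adversary.

An *experiment* collects at most $B$ labels on one task. It chooses each skill adaptively among those in the crowd, and may stop at any time. Along an experiment, define

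$$S=\sum ax,\qquad V=\sum a^2,\qquad D=yS-dV.$$

Given $\theta$, the process $D$ is a martingale whose increments have variance at most $a^2$. By Hoeffding's lemma, $\exp(sD-s^2V/2)$ is a supermartingale for every real $s$. Hence, for $z\ge0$ and any stopping time $\sigma$ with $V_\sigma\le2v$,

$$\mathbb E\big[|D_\sigma|\,\big|\,\theta\big]\le\sqrt{2v},\qquad \mathbb P(D_\sigma\le-z\mid\theta)\le e^{-z^2/(4v)}.\tag{1}$$

We next compare the gain with a variance, as in Russo and Van Roy [16].

**Lemma 1.** *For every prior and history, $I(a)\le a^2$ and*

$$\frac{um^2}{2}\le\frac{u(1-u)(m^++m^-)^2}{2}\le\frac{I(a)}{a^2}\le\frac{u(1-u)(m^++m^-)^2}{1-a^2\bar\theta^2},$$

*where the last bound is asserted when $a|\bar\theta|<1$.*

*Proof.* The divergence of a $\pm1$ variable of mean $\mu$ from one of mean $\mu'$ lies between $(\mu-\mu')^2/2$ and $(\mu-\mu')^2/(1-\mu'^2)$. The gain is the average over $y$ of this divergence, with $\mu=a\,\mathbb E[\theta\mid y]$ and $\mu'=a\bar\theta$. The posterior variance of $\mathbb E[\theta\mid y]$ is $u(1-u)(m^++m^-)^2$, which gives the last two inequalities.

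The first follows from $m\le(1-u)(m^++m^-)$. Finally, replacing $\mu'$ by $0$ can only increase the average divergence, so $I(a)\le a^2$. □

Both our upper and lower bounds are expressed through a *level* $\ell>0$ and the functions

$$\varphi_\ell(d)=\frac12\Big(\frac{\ell}{\ell+d}\Big)^2,\qquad T_\ell(d)=\frac{1+\log(1+d/\ell)}{(\ell+d)^2}.$$

They describe the error and the cost of a task when we give up on clarities below $\ell$. The function $\varphi_\ell(d)$ is convex in $d$ and non-decreasing in $\ell$. The function $T_\ell(d)$ decreases continuously and strictly in $\ell$, from $\infty$ to $0$.

### 3.2. Performance of clairvoyant policies

**Lemma 2.** *Fix a clairvoyant policy and condition on $\boldsymbol d$. Let $e_i$ be its error on task $i$, let $n_i$ be the expected power it spends there, and put $k_i=Kd_i^2n_i$. Then, for every $\ell>0$,*

$$e_i\ge\max\Big\{\tfrac12-\sqrt{k_i/8},\ \tfrac14e^{-k_i}\Big\},\tag{2}$$

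$$e_i+K\ell^2n_i\ge\max\Big\{\varphi_\ell(d_i),\ \tfrac14\ell^2T_\ell(d_i)\Big\}.\tag{3}$$

*Proof.* Let $P$ be the joint law of $\boldsymbol y$, the history and the predictions. Let $P'$ be its image under flipping $y_i$ alone. By the chain rule, a label of skill $a$ on task $i$ contributes

$$ad_i\log\frac{1+ad_i}{1-ad_i}\le Ka^2d_i^2$$

to $\mathrm{KL}(P\|P')$, and other labels contribute nothing. Thus $\mathrm{KL}(P\|P')\le k_i$. The event $\hat y_i\ne y_i$ has probability $e_i$ under $P$ and $1-e_i$ under $P'$. The Pinsker and Bretagnolle-Huber inequalities now give (2).

Put $h=d_i/\ell$, $r=1+h$ and $c=K\ell^2n_i$, so that $k_i=ch^2$. The bound $e_i+c\ge1/(2r^2)$ follows from three cases.

- If $h<1$, then $e_i+c\ge\frac12-h\sqrt{c/8}+c\ge\frac12-\frac{h^2}{32}\ge1/(2r^2)$.
- If $h\ge1$ and $k_i<\frac12$, then $e_i\ge\frac14$.
- If $k_i\ge\frac12$, then $c\ge1/(2h^2)$.

It remains to show that $e_i+c\ge(1+\log r)/(4r^2)$. If $k_i<\log r$, this follows from $e_i\ge1/(4r)$. Otherwise, $e_i+c\ge(\frac14e^{-k_i}+k_i)/r^2\ge(1+k_i)/(4r^2)$, which suffices. □

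### 3.3. Performance of the `US` policy

Uncertainty sampling cannot give up on a task, and this can starve all the others.

**Theorem 3.** *Let $Q=1$, let all skills equal $1$, and fix $\varepsilon\in(0,1)$. Let each clarity be $0$ with probability $\varepsilon$ and $\frac12$ otherwise. If $M$ is large enough, then $\mathrm{err}_{\mathtt{US}}\ge1/11$ for every budget, whereas $\mathrm{err}_{\mathtt{UNI}}\le\varepsilon/2+e^{-R/8}$.*

*Proof.* The bound for `UNI` is Hoeffding's inequality. For `US`, draw an infinite sequence of labels for each task in advance. Call a task *stuck* if $u\ge\frac14$ along its whole sequence. One label changes the posterior odds of the class by a factor of at most $3$.

The likelihood ratio of $d=\frac12$ against $d=0$ is $Y=\frac12\prod(1+x/2)+\frac12\prod(1-x/2)$. Whenever $Y\le\varepsilon$, the posterior probability of $d=0$ is at least $\frac12$, so $u\ge\frac14$.

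Choose $k$ with $(3/4)^k\le\varepsilon/2$. Suppose that $d=0$ and the first $2k$ labels alternate. Then $u\ge\frac14$ during these steps, and $Y\le\varepsilon/2$ at their end. By Ville's inequality, $Y$ then stays below $\varepsilon$ with probability at least $\frac12$.

So each task is stuck independently with probability at least $\varepsilon4^{-k}/2$. For large $M$, some task is stuck with probability at least $10/11$. In that case `US` only labels tasks with $u\ge\frac14$, and every task keeps $u\ge\frac1{10}$. □

### 3.4. Performance of the `IG` policy

Fix $\eta\in(0,1]$, and set

$$\delta=\eta/20,\qquad\lambda_\ell=(\delta\ell/16)^2.$$

A task *reaches level $\ell$* if, at some time, $I(a)\le\lambda_\ell a^2$ for some skill $a$ in the crowd. Let $N(\ell)$ be the total power of those labels on the task whose gain satisfied $I(a)>\lambda_\ell a^2$ when they were requested.

Following the outline of [14, 17], we show that a task at a low level is well classified, and that the other tasks rarely keep it from getting there. Their indices are explicit functions of a sample count and a sample mean. The gain has no such form, so each step needs a different argument.

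#### 3.4.1. Error and cost of a single task

For $v>0$, put $d_v=3/(\delta\sqrt v)$ and $\chi(d)=\frac12\mathbb I\{d\le d_v\}$. Define

$$\Phi_\ell(d)=(1+\delta)^2\max\{\varphi_\ell(d),\chi(d)\}+\delta\chi(d)+\delta e^{-d^2v/32}.$$

**Lemma 4.** *In any experiment, let $E$ be the event that the task reaches level $\ell$ or receives power at least $v$. Then $\mathbb E[u_{\mathrm{end}}\mathbb I_E]\le\mathbb E\,\Phi_\ell(d)$.*

*Proof.* If $v<1$, then $\chi\equiv\frac12$ and the claim is trivial. Otherwise, let $\sigma$ be the first time that either condition holds, or the end of the experiment if neither does. Then $V_\sigma\le2v$. Since $u$ is a supermartingale, it suffices to bound $\mathbb E[u_\sigma\mathbb I_E]$. Write $\mathbb E_\sigma$ for the posterior expectation at time $\sigma$.

Suppose that level $\ell$ is reached at $\sigma$. Lemma 1 gives

$$\sqrt{2u_\sigma}\le\min\Big\{1,\frac{\delta\ell}{m}\Big\}\le\frac{(1+\delta)\ell}{\ell+m}.\tag{4}$$

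By Jensen's inequality, $u_\sigma\le(1+\delta)^2\,\mathbb E_\sigma\varphi_\ell(d)$.

Suppose instead that $V_\sigma\ge v$. Put $b=\delta/\sqrt{2v}$, and consider the rule that predicts $+1$ with probability $(1+bS_\sigma)/2$, clipped to $[0,1]$. Since $yS\ge D$, its error probability given $\theta$ and the history is at most $\frac12(1+b|D_\sigma|)$. The rule can only err when $yS_\sigma<1/b$. If $d>d_v$, then $1/b\le dv/2$, so an error requires $D_\sigma\le-dv/2$. The Bayes rule is at least as good, and hence

$$u_\sigma\le\mathbb E_\sigma\chi(d)+\mathbb E_\sigma\Big[\chi(d)\,b|D_\sigma|+\mathbb I\{d>d_v,\ D_\sigma\le-dv/2\}\Big].$$

By (1), the expectation of the bracket given $d$ is at most

$$\delta\chi(d)+\mathbb I\{d>d_v\}e^{-d^2v/16}\le\delta\chi(d)+\delta e^{-d^2v/32},$$

where we used $e^{-9/(32\delta^2)}\le\delta$. In both cases, the leading term is at most $(1+\delta)^2\,\mathbb E_\sigma\max\{\varphi_\ell(d),\chi(d)\}$. Taking expectations completes the proof. □

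**Lemma 5.** *Let $\xi$ be a standard exponential variable independent of $d$, and put*

$$C_1=\frac{2^{16}}{\delta^3},\qquad U_\ell=C_1\Big(T_\ell(d)+\frac{\xi}{(\ell+d)^2}\Big).$$

*In any experiment, $\mathbb P(N(\ell)>n)\le(1+\delta)\,\mathbb P(U_\ell>n)$ for all $n>0$.*

*Proof.* Write $n=4v$ and $\lambda=\lambda_\ell$. The main step is to show that, for $v\ge1$,

$$\mathbb P(N(\ell)>4v)\le(1+\delta)\,\mathbb E\min\Big\{1,\ \frac{64}{\delta\lambda v}\,e^{-\lambda v/2-d^2v/32}\Big\}.\tag{5}$$

Let $\sigma$ be the first time that $V\ge v$. Expectations involving time $\sigma$ are restricted to the event that it occurs.

*Step 1: future gains are limited by the current entropy.* Let $\Gamma$ be the sum of the gains of the labels requested after $\sigma$. If $N(\ell)>4v$, then $\sigma$ occurs and $\Gamma>2\lambda v$, because $V_\sigma\le2v$.

We use a version of Garsia's exponential bound for increasing processes [5]. The process $e^{\Gamma/2}(1+H)$ is a supermartingale, since $1+H\le2$ implies

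$$e^{I/2}(1+H-I)\le e^{I/2}(1-I/2)(1+H)\le1+H.$$

Thus $\mathbb E_\sigma[e^{\Gamma/2}-1]\le H_\sigma$. With $\gamma=e^{\lambda v}-1$, Markov's inequality gives

$$\mathbb P(N(\ell)>4v)\le\mathbb E\min\{1,H_\sigma/\gamma\}.\tag{6}$$

*Step 2: an entropy bound for every prior.* Put $\zeta=yS_\sigma/\sqrt v$, $\mu=d\sqrt v$ and $\Delta=(\mu-\zeta)_+$. Then $\mu^2\le2\zeta^2+2\Delta^2$. By (1), $\mathbb P(\Delta\ge z\mid d)\le e^{-z^2/4}$, so $\mathbb E[e^{\Delta^2/8}\mid d]\le2$.

Entropy is at most cross-entropy. Therefore $H_\sigma\le\mathbb E_\sigma g(\zeta)$, where $g(\zeta)=\log(1+e^{-\zeta|\zeta|})$. Moreover,

$$g(\zeta)\,e^{\zeta^2/16}\le16\,e^{\Delta^2/8-\mu^2/16}.$$

For $\zeta\ge0$, this follows from $g(\zeta)\le e^{-\zeta^2}$ and the bound on $\mu^2$. For $\zeta<0$, it follows from $g(\zeta)\le1+\zeta^2\le16e^{\zeta^2/16}$ and $\Delta^2\ge\mu^2+\zeta^2$. Since $\zeta^2$ is determined by the history, we obtain

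$$\mathbb E\big[H_\sigma e^{\zeta^2/16}\big]\le32\,\mathbb E e^{-\mu^2/16}.\tag{7}$$

*Step 3: proof of (5).* Put $\kappa=32/(\delta\gamma)$. Then

$$\min\Big\{1,\frac{H_\sigma}\gamma\Big\}\le\mathbb I\{e^{\zeta^2/16}<\kappa\}+\frac{H_\sigma e^{\zeta^2/16}}{\gamma\max\{\kappa,1\}}.$$

The event in the indicator forces $e^{\Delta^2/8}>e^{\mu^2/16}/\kappa^2$. Given $d$, its probability is therefore at most

$$\min\{1,2\kappa^2e^{-\mu^2/16}\}\le\min\{1,2\kappa e^{-\mu^2/32}\}.$$

By (7), the second term has expectation at most

$$\delta\min\{\kappa,1\}\,\mathbb Ee^{-\mu^2/16}\le\delta\,\mathbb E\min\{1,2\kappa e^{-\mu^2/32}\}.$$

Combining these bounds with (6) and $\gamma\ge\lambda ve^{\lambda v/2}$ proves (5).

*Step 4: from (5) to the lemma.* Put $s=v(\ell+d)^2$, $r=1+d/\ell$ and $s_0=C_1/4$. Then

$$\mathbb P(U_\ell>4v\mid d)=\min\{1,re^{1-s/s_0}\},$$

which equals $1$ when $s\le s_0$. When $s>s_0$, the minimum in (5) is at most

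$$\min\Big\{1,\frac{s_0}{s}r^2e^{-\delta^2s/1024}\Big\}\le\min\{1,re^{-\delta^2s/2048}\}\le\min\{1,re^{1-s/s_0}\}.$$

This settles $v\ge1$. Now let $v<1$. If $\lambda\ge1$, then $N(\ell)=0$ by Lemma 1. Otherwise $\ell<16/\delta$, so $s<s_0$ for every $d$ and the claim is trivial. □

#### 3.4.2. Interaction between tasks and impact of collisions

The tasks compete for predictors, so their histories are dependent. The next lemma lets us treat them as independent. It combines the worst-case values of the separate tasks into one supermartingale, an idea related to direct product theorems for decision trees [3].

Fix a task $i$ and set $v=W/(2Q)$. For $\ell\ge0$, let $A(\ell)$ be the maximum of $\mathbb E[u_{\mathrm{end}}\mathbb I_E]$ over experiments on task $i$, with $E$ as in Lemma 4. For $j\ne i$, let $\bar N_j(\ell)$ be independent variables such that, for each $n$, $\mathbb P(\bar N_j(\ell)>n)$ is the maximum of $\mathbb P(N_j(\ell)>n)$ over experiments on task $j$. Put

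$$q(\ell)=\mathbb P\Big(\sum_{j\ne i}\bar N_j(\ell)>W/2\Big).$$

There are finitely many single-task histories. Hence there are finitely many levels $0=\ell_0<\dots<\ell_F$ at which $\lambda_\ell$ is zero or a possible value of $I(a)/a^2$. The functions $A$ and $q$ are right-continuous step functions that jump only at these levels. Also, $A$ is non-decreasing, $q$ is non-increasing, and $q(\ell_F)=0$.

**Lemma 6.** *Let $\Lambda\ge0$ satisfy $\mathbb P(\Lambda>\ell)=q(\ell)$ for all $\ell\ge0$. Under `IG`, $\mathbb P(\hat y_i\ne y_i)\le\mathbb EA(\Lambda)$.*

*Proof.* Define $A_t$ and $q_t$ in the same way, but maximise over continuations of the single-task histories produced by the first $t$ steps of `IG`. The labels already collected count towards $E$, $N_j(\ell)$ and the limit of $B$ labels. With the convention $q_t(\ell_{-1})=1$, put

$$\begin{aligned}Z_t&=\sum_{k=0}^FA_t(\ell_k)\big[q_t(\ell_{k-1})-q_t(\ell_k)\big]\\&=A_t(0)+\sum_{k=1}^F\big[A_t(\ell_k)-A_t(\ell_{k-1})\big]q_t(\ell_{k-1}).\end{aligned}$$

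All the square brackets are non-negative, and $Z_0=\mathbb EA(\Lambda)$.

We first show that $Z$ is a supermartingale. Given the past and the assignment, the law of the next label depends only on the skill and on the history of the chosen task.

If task $i$ is chosen, then $q_t$ is unchanged. Taking this label and then proceeding optimally is one possible continuation, so no $A_t(\ell)$ increases in expectation. We conclude from the first expression for $Z_t$.

If a task $j\ne i$ is chosen, then $A_t$ is unchanged. For the same reason, no tail probability of $\bar N_j(\ell)$ increases in expectation. Conditioning on the other summands writes $q_t(\ell)$ as an average of these tail probabilities, with weights that do not change at this step. We conclude from the second expression.

Now consider time $B$. Suppose that task $i$ has not reached level $\ell$ and has received power $V_i<v$. The predictors that never label task $i$ supply power $W-QV_i>W/2$. Task $i$ was available at each of their arrivals, so each of their labels had a gain above $\lambda_\ell a^2$. Hence $\sum_{j\ne i}N_j(\ell)>W/2$, and $q_B(\ell)=1$.

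Consequently, $q_B(\ell)<1$ implies that $E$ has occurred. Stopping immediately then shows that $A_B(\ell)$ is at least the final value of $u_i$. The first expression for $Z_B$ is an average of $A_B$ over such levels. Therefore $\mathbb P(\hat y_i\ne y_i)\le\mathbb EZ_B\le Z_0$. □

This proof uses only that the gain is a non-negative function of the skill and the task's own history. We rely on this in Section 4.

#### 3.4.3. The main result

**Theorem 7.** *There is an absolute constant $C$ with the following property. Take any $M$, any laws $G_1,\dots,G_M$ and any $\eta\in(0,1]$. Take two crowds with the same $Q$, whose powers satisfy $W\ge CK\eta^{-5}W'$. Then the error of `IG` on the first crowd and the optimal clairvoyant error on the second satisfy*

$$\mathrm{err}_{\mathtt{IG}}\le(1+\eta)\,\mathrm{err}^*.$$

*Proof.* Take $C=2^{23}\cdot20^5$, so that $W\ge2^{23}K\delta^{-5}W'$. Put $w=4KW'/\delta$ and $\beta=2+2/\delta$. Then

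$$W/4\ge C_1(2\beta+3)w,\qquad W\ge9K\delta^{-4}W'.\tag{8}$$

Let $\ell^*$ solve $\sum_jT_\ell(d_j)=w$. Let $\ell_i^*$ solve $\sum_{j\ne i}T_\ell(d_j)=w$, with $\ell_i^*=0$ if $M=1$. Then $\ell_i^*\le\ell^*$, and $\ell_i^*$ is independent of $d_i$. As above, $v=W/(2Q)$.

*Step 1: the clairvoyant error.* Fix a clairvoyant policy and condition on $\boldsymbol d$. A convex combination of the bounds in (3) and the trivial bound $e_i$ gives

$$e_i+K\ell^2n_i\ge(1-\delta)\max\{\varphi_\ell(d_i),e_i\}+\tfrac\delta4\ell^2T_\ell(d_i).$$

We sum this at $\ell=\ell^*$. Since $\sum_in_i=W'$, the cost terms cancel, leaving

$$\sum_i\max\{\varphi_{\ell^*}(d_i),e_i\}\le\frac1{1-\delta}\sum_ie_i.$$

No predictor labels a task twice, so $n_i\le W'/Q$. By (8), $k_i\le\frac29\delta^4d_i^2v$. Inequality (2) then gives $\chi(d_i)\le e_i/(1-\delta)$ and $e^{-d_i^2v/32}\le4e_i$. It follows that

$$\sum_i\Phi_{\ell^*}(d_i)\le\Big[\Big(\frac{1+\delta}{1-\delta}\Big)^2+6\delta\Big]\sum_ie_i.\tag{9}$$

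*Step 2: the cost of the other tasks.* Fix $i$ and $\ell>0$. All sums in this step and the next run over $j\ne i$. Let $U_{j,\ell}$ be the variables of Lemma 5, formed with independent $\xi_j$.

We use a standard thinning argument [9]. Let $\epsilon_j$ be independent Bernoulli variables of mean $1/(1+\delta)$. By Lemma 5, $\epsilon_j\bar N_j(\ell)$ is stochastically dominated by $U_{j,\ell}$. Given the $\bar N_j(\ell)$, Markov's inequality shows that thinning removes more than half of their sum with probability at most $2\delta/(1+\delta)$. Hence

$$q(\ell)\le\frac{1+\delta}{1-\delta}\,\mathbb P\Big(\sum U_{j,\ell}>W/4\Big).\tag{10}$$

*Step 3: a tail bound for the level.* Suppose that $M>1$. Condition on $\boldsymbol d$ and take $\ell\ge\ell_i^*$. Then $\sum(\ell+d_j)^{-2}\le\sum T_\ell(d_j)\le w$.

Put $d_\circ=\min_{j\ne i}d_j$ and $b=(\ell+d_\circ)^2$. Since $\mathbb Ee^{z\xi}\le e^{2z}$ for $0\le z\le\frac12$, inequality (8) and a Chernoff bound with parameter $b/2$ give

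$$\mathbb P\Big(\sum U_{j,\ell}>W/4\,\Big|\,\boldsymbol d\Big)\le\mathbb P\Big(\sum\frac{\xi_j}{(\ell+d_j)^2}>(2\beta+2)w\,\Big|\,\boldsymbol d\Big)\le e^{-\beta bw}.$$

With $r=(\ell+d_\circ)/(\ell_i^*+d_\circ)\ge1$, we also have

$$bw\ge b\,T_{\ell_i^*}(d_\circ)=r^2\Big(1+\log\frac{\ell_i^*+d_\circ}{\ell_i^*}\Big)\ge\log r+\log\frac{\ell_i^*+d_\circ}{\ell_i^*}\ge\log\frac\ell{\ell_i^*}.$$

The conditional probability is therefore at most $(\ell_i^*/\ell)^\beta$.

Let $\Pi\ge1$ be an independent variable with $\mathbb P(\Pi>z)=z^{-\beta}$ for $z\ge1$, so that $\mathbb E\Pi^2=1+\delta$. By (10),

$$q(\ell)\le\frac{1+\delta}{1-\delta}\,\mathbb P(\Pi\ell_i^*>\ell)\qquad\text{for all }\ell>0.$$

This also holds for $M=1$, where $q\equiv0$.

*Step 4: the error of `IG`.* The function $A$ is non-negative and non-decreasing, and $\Pi\ell_i^*$ is independent of $d_i$. Lemmas 6 and 4 therefore give

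$$\mathbb P(\hat y_i\ne y_i)\le\frac{1+\delta}{1-\delta}\,\mathbb EA(\Pi\ell_i^*)\le\frac{1+\delta}{1-\delta}\,\mathbb E\Phi_{\Pi\ell_i^*}(d_i)\le\frac{(1+\delta)^2}{1-\delta}\,\mathbb E\Phi_{\ell^*}(d_i).$$

Here $\Phi_0$ denotes the limit as $\ell\downarrow0$. The last step uses $\Phi_{\Pi\ell}\le\Pi^2\Phi_\ell$ and $\ell_i^*\le\ell^*$. Summing over $i$ and applying (9), we obtain

$$\mathrm{err}_{\mathtt{IG}}\le\frac{(1+\delta)^2}{1-\delta}\Big[\Big(\frac{1+\delta}{1-\delta}\Big)^2+6\delta\Big]\mathrm{err}^*.$$

The factor is convex in $\delta$, equals $1$ at $\delta=0$, and is below $2$ at $\delta=1/20$. It is thus at most $1+20\delta=1+\eta$. □

### 3.5. Policy comparison

In the setting of Theorem 3, the error of `IG` tends to $\varepsilon/2$ by Theorem 7, while that of `US` stays at or above $1/11$. The gap between `IG` and `UNI` is also unbounded. The clairvoyant rate below appears, for fixed allocations under an exponential error model, in Feng et al. [4].

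**Corollary 8.** *Let $Q=1$ and let all skills equal $a<1$. Let the clarities share a law with $\mathbb P(d\le s)=\Theta(s^\alpha)$ as $s\to0$, where $0<\alpha<2$. As $M\to\infty$ and then $R\to\infty$,*

$$\mathrm{err}_{\mathtt{IG}}=\Theta\big(R^{-\alpha/(2-\alpha)}\big),\qquad\mathrm{err}_{\mathtt{UNI}}=\Omega\big(R^{-\alpha/2}\big).$$

*Proof.* A clairvoyant policy can give $\lceil4(ad)^{-2}\log(d/\ell)\rceil$ labels to each task with $d>\ell$. By Hoeffding's inequality, such a task has error at most $(\ell/d)^2$. Summing over dyadic ranges of $d$ gives mean cost $O(\ell^{\alpha-2})$ and mean error $O(\ell^\alpha)$.

Take $\ell$ to be a large multiple of $R^{-1/(2-\alpha)}$. By the law of large numbers, this allocation fits within $B/(CK)$ labels with probability tending to one. Theorem 7 with $\eta=1$ gives the upper bound.

By (3), every policy has error at least $\frac18\mathbb P(d\le\ell)-K\ell^2R$. A small multiple of $R^{-1/(2-\alpha)}$ gives the matching lower bound. For `UNI`, apply (2) to the tasks with $d\le R^{-1/2}$. □

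For uniformly distributed clarities, error $\varepsilon$ thus costs order $1/\varepsilon$ labels per task under `IG`, and at least order $1/\varepsilon^2$ under `UNI`.

The overhead in Theorem 7 must grow polynomially in $1/\eta$, whichever policy is used.

**Theorem 9.** *For every $\eta\in(0,1/10]$, there is an instance with $\rho=\frac12$ on which any policy that is not told $\boldsymbol d$ needs $W\ge W'/(100\eta)$ to achieve error $(1+\eta)\,\mathrm{err}^*$.*

*Proof.* Let $Q=1$ and let all skills equal $1$. Let $d_i=\frac12$ with probability $\varepsilon=5\eta$, and $d_i=0$ otherwise. Take $W'=\lceil\varepsilon M\rceil$. Labelling the clear tasks once each, as far as the budget allows, gives $\mathrm{err}^*\le\frac12-\varepsilon/5$ for large $M$. Hence $(1+\eta)\,\mathrm{err}^*\le\frac12-\varepsilon/10$.

For a policy that is not told $\boldsymbol d$, let $\nu_i$ be the expected number of labels on task $i$ given $d_i=0$. Then $\sum_i\nu_i\le2W$. The divergence of the law of the history given $\theta_i=0$ from its law given $\theta_i=\pm\frac12$ is $\frac12\nu_i\log\frac43\le\nu_i/6$. By the inequalities of Pinsker and Jensen, the error is at least $\frac12-\varepsilon\sqrt{W/(6M)}$. So we need $W\ge0.06M$, which exceeds $W'/(100\eta)$ for large $M$. □

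## 4. Unknown distribution of difficulties

We now let $\boldsymbol d$ be an arbitrary fixed vector, and run `IG` with the flat prior on $\theta\in[-1,1]$. We assume that all skills equal $1$. This covers any crowd of equal skills, since a common skill can be absorbed into $\boldsymbol d$. Predictions are made by majority vote with random tie-breaking. This is the Bayes rule for both the flat prior and the true clarity.

Probabilities and $u$ refer to the true model, in which $G_i$ is the point mass at $d_i$. The gain $I_t$ after $t$ labels is computed under the flat prior, as are $m^\pm$ and $\bar\theta$. We write $\tilde u$ for the flat-prior counterpart of $u$, and put $\tilde m=m^++m^-$. After $k$ positive labels, the flat posterior is proportional to the log-concave function

$$L(\theta)=(1+\theta)^k(1-\theta)^{t-k}.$$

### 4.1. Error and cost of a single task

The policy's posterior is no longer calibrated. We replace calibration by a mixture of likelihood ratios, following the method of Robbins [15].

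**Lemma 10.** *The conclusion of Lemma 4 holds in this setting.*

*Proof.* If $d\le d_v$, the claim follows from $u\le\frac12$. Let $d>d_v$, and by symmetry condition on $y=+1$. The process

$$Y_t=\int_{-1}^1\frac{d}{2(d+|\theta|)^2}\,\frac{L(\theta)}{L(d)}\,\mathrm d\theta$$

is a non-negative supermartingale with $Y_0\le1$. With $Z=\int_{-1}^1L$, Jensen's inequality gives

$$Y_t\ge\frac{dZ}{2(d+\tilde m)^2L(d)}.$$

Suppose that $S_t\le0$. Then $L$ is non-increasing on $[0,1]$, and $\int_0^1L=\tilde uZ$.

A non-negative variable $X$ with a log-concave density satisfies $\mathbb P(X>s+s')\le\mathbb P(X>s)\mathbb P(X>s')$. Integrating over $s,s'\ge0$ gives $\mathbb EX^2\le2(\mathbb EX)^2$. Applying this to the flat posterior given $\theta>0$, we obtain

$$dL(d)\le\tilde uZ,\qquad\tfrac13d^3L(d)\le\int_0^1\theta^2L(\theta)\,\mathrm d\theta\le2\tilde m^2\tilde uZ.$$

Hence $(d+\tilde m)^2L(d)\le14\tilde m^2\tilde uZ/d$. Lemma 1 gives $I_t\ge\tilde u\tilde m^2/4$, and so $Y_t\ge d^2/(112I_t)$. By Ville's inequality,

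$$\mathbb P\big(S_t\le0\text{ and }I_t\le\lambda_\ell\text{ for some }t\big)\le\frac{112\lambda_\ell}{d^2}\le\frac12\Big(\frac{\delta\ell}d\Big)^2.$$

Also, $\mathbb P(S_{\lceil v\rceil}\le0)\le e^{-d^2v/2}\le\delta e^{-d^2v/32}$.

Stop at the time $\sigma$ of Lemma 4. There, $\mathbb E[u_\sigma\mathbb I_E]$ is the probability that $E$ occurs and the majority is wrong, and it is at most $\frac12$. Therefore

$$\mathbb E[u_{\mathrm{end}}\mathbb I_E]\le\tfrac12\min\{1,\delta\ell/d\}^2+\delta e^{-d^2v/32}\le\Phi_\ell(d),$$

by the second inequality of (4) with $d$ in place of $m$. □

**Lemma 11.** *The conclusion of Lemma 5 holds in this setting.*

*Proof.* Step 4 of that proof is unchanged, so it suffices to prove (5) for $v\ge1$.

Under the flat posterior, $(1+\theta)/2$ has a Beta law with parameters $b_1=k+1$ and $b_2=t-k+1$. The standard moment formulas [10] give $\mathrm{Var}\,\theta=(1-\bar\theta^2)/(t+3)$. They also bound the kurtosis by

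$$3+\frac{6(b_1-b_2)^2}{b_1b_2(b_1+b_2+3)}\le9.$$

Let $c$ be the covariance between $\theta$ and the indicator of the less probable class, so that $|c|=\tilde u(1-\tilde u)\tilde m$. Hölder's inequality gives $c^2\le3\tilde u^{3/2}\,\mathrm{Var}\,\theta$.

For $k\ge t/2$, we have $\tilde u=\mathbb P(\mathrm{Bin}(t+1,\frac12)\ge k+1)\le e^{-S_t^2/(2t)}$. The other case is symmetric. By Lemma 1,

$$I_t\le\frac{c^2}{\tilde u(1-\tilde u)(1-\bar\theta^2)}\le\frac{6\sqrt{\tilde u}}{t+3}\le\frac6t\,e^{-S_t^2/(4t)}.$$

If $N(\ell)>4v$, then $I_t>\lambda$ for some $t\ge3v$. This forces $h=\log(2/(\lambda v))>0$ and $yS_t/t\le2\sqrt{h/v}$. In particular, (5) is trivial unless $\lambda v<2$.

For $z\ge0$, Ville's inequality applied to $\exp(-zD_t-z^2t/2)$ shows that

$$\mathbb P\big(yS_t/t\le d-z\text{ for some }t\ge v\big)\le e^{-vz^2/2}.$$

With $\mu=d\sqrt v$, we conclude that

$$\mathbb P(N(\ell)>4v)\le e^{-(\mu-2\sqrt h)_+^2/2}\le\min\{1,e^{2h-\mu^2/4}\}\le\min\Big\{1,\frac2{\lambda v}e^{-d^2v/8}\Big\}.$$

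Since $\lambda v<2$, this implies (5). □

### 4.2. Performance of the `IG` policy

**Theorem 12.** *Let all skills equal $1$, and let $\boldsymbol d\in[0,\rho]^M$ be arbitrary. Take $\eta\in(0,1]$ and two crowds with the same $Q$ and budgets $B\ge CK\eta^{-5}B'$. Then `IG` with the flat prior and budget $B$ has error at most $1+\eta$ times that of any clairvoyant policy with budget $B'$.*

*Proof.* The proof of Theorem 7 depends on how the gains are computed only through Lemmas 4 and 5. Replace them by Lemmas 10 and 11. □

The gain depends only on $t$ and $|S_t|$. If ties between tasks are broken by index, the error of `IG` is therefore the same for every $\boldsymbol y$. So Theorem 12 bounds its error on each fixed instance $(\boldsymbol y,\boldsymbol d)$. The policy knows neither $B$, $\eta$ nor $\rho$.

## 5. Conclusions

We have compared greedy information gain with the best adaptive policy that knows how hard every task is. A constant factor in resources brings its error within any fixed factor $1+\eta$ of that benchmark. This holds whether the optimal error is constant, polynomially small or exponentially small. Of the three policies studied in [13], only information gain has this property, so its equivalence with uncertainty sampling does not survive varying difficulty.

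Three questions remain open. The best possible overhead lies between orders $\eta^{-1}$ and $\eta^{-5}$, and we have not tried to optimise $C$. Our prior-free guarantee requires predictors of equal skill. Finally, when skills must be inferred from the labels, the posterior no longer factorises over tasks, and Lemma 6 needs a replacement.
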